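# Quantum belief propagation on graphs with cycles, without cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) optimally decodes binary linear codes with tree Tanner graphs over a pure-state channel. On a graph with cycles the computation tree uses a channel output several times, and BPQM must resort to approximate cloning. We give a decoder that runs on such computation trees and clones nothing. Its gate count is polynomial in the size of the tree and in $1/\eta$, where $\eta$ is an additive error. On graphs of bounded degree this allows $O(\log n)$ rounds in polynomial time.

For the binary pure-state channel with overlap $F$, the bit error probability is at most $\eta$ plus the failure probability of classical belief propagation on the same graph over an erasure channel with erasure probability $F^2$. Unambiguous state discrimination gives erasure probability $F$, and the value $F^2$ cannot be lowered. For linear codes the same circuit has at most twice the error of BPQM, plus $\eta$, for every way of splitting the outputs into pure product clones.

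The method also handles mixed states. For fixed $w$, every binary linear code with checks of weight at most $w$ and distance at least a sufficiently large multiple of $\log n$ can be decoded in polynomial time if $(w-1)\xi<1$, where $\xi$ is a measured Chernoff coefficient of the channel. For pure states this holds when $(w-1)F^2<1$. Above that threshold there are codes of arbitrarily large distance on which no decoder has small bit error.

## 1 Introduction

Belief propagation (BP) is exact on trees, but its importance in coding theory comes from graphs with cycles. Running it there requires no new idea. The graph is unrolled into a computation tree, and each channel output is copied to every place where it occurs.

For a channel with classical input and quantum output, a CQ channel, this step is forbidden. The simplest example maps a bit to one of two pure states with overlap $F$. Renes introduced BPQM for this channel [1]. Following an observation of Rengaswamy et al. [2], Piveteau and Renes proved that it is block optimal on trees and gave an efficient implementation [3]. For graphs with cycles they proposed feeding the computation tree with approximate clones. This works well on a small example, but the clones weaken as the tree grows, and further rounds eventually make the decoder worse. They asked how cycles should best be treated, and whether mixed states can be handled.

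Later work gives guarantees when the cycles can be avoided, either because the code has a small trellis [4] or because most neighborhoods in its Tanner graph are trees [5]. Neither applies to a general low-density parity-check (LDPC) code. The restriction also matters in algorithms based on Regev's reduction, where the problem instance dictates the code.

In this paper we show that a qubit can take part in a computation tree any number of times without being copied. Our results are the following.

- Any AND/OR formula of projectors, commuting or not, has an efficient measurement that respects every evaluation by commuting projectors (Theorem 3.2).
- This gives a decoder for arbitrary computation trees, which we call *belief propagation with subspace messages* (BPSM). On the pure-state channel it does at least as well as classical BP at erasure probability $F^2$, up to an additive error (Theorem 4.2).
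- For linear codes on this channel, BPSM comes within a factor of two of BPQM with any pure product cloning, again up to an additive error (Theorem 5.1). On some trees its error tends to $0$ while the error with any such cloning tends to $1/2$.
- For every binary-input CQ channel we give a condition under which all linear codes with a given check weight and large enough logarithmic distance are efficiently decodable (Theorem 6.1). For pure states and bit errors the threshold is sharp (Proposition 6.2).

### 1.1 Subspace messages

On the erasure channel, a BP message says which values of a variable are still possible. We replace the statement "the value $b$ is possible" by a subspace of the joint output space. At a leaf this is the subspace in which the relevant qubit has the state belonging to $b$. AND becomes intersection and OR becomes linear span. Unlike a qubit, a subspace can be used repeatedly. A span program then lets us test the received state against the subspace at the root, without measuring any leaf separately.

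### 1.2 Erasure probability $F^2$

Suppose that we test a wrong value of a codeword bit. To refute it, only the leaves that assert *wrong* input values are needed. These projectors commute, since there is one for each qubit, and each is satisfied with probability $F^2$. The receiver cannot measure them, because it does not know which values are wrong. Our measurement nevertheless performs as though it had done so. In the analysis, the satisfied projectors play the role of erasures.

Erasure guarantees for BP therefore transfer to the quantum channel. For codes that approach the erasure capacity within the allowed number of rounds, the resulting rate is $1-F^2$. This exceeds the capacities obtained by measuring each qubit, either unambiguously or with minimum error.

BPSM has two costs. It is not exactly optimal on trees, and its gate count is polynomial in $1/\eta$, whereas that of message-passing BPQM is polylogarithmic. On the other hand it needs no angle registers and only logarithmically many ancilla qubits.

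### 1.3 Other approaches and sources of the ideas

BPQM has been extended to other alphabets [6] and, suboptimally, to mixed states [7]. Its threshold on random regular LDPC codes is a tree reconstruction threshold [8, 9], which we do not claim to exceed. Another approach converts the outputs physically into erasures and uses Gaussian elimination [10, 11, 12]. That approach tolerates cycles, but on individual qubits it has erasure probability $F$.

Our measurement is the span-program algorithm for formulas [13], analyzed with a form of the effective spectral gap lemma [14]. The new point is its behavior on noncommuting leaves. For a single OR gate the closest precedent is the quantum OR lemma [15]. We balance trees by recursive conditioning [16].

Section 6 uses the cluster enumeration of Dumer, Kovalev, and Pryadko [17], arranged as a Karchmer–Wigderson game [18]. It is close in spirit to local optimality in LP decoding [19]. That $F^2$ is the natural erasure probability for information-theoretic purposes can be seen from information percolation [20] and channel duality [21], but that route supplies no efficient decoder.

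## 2 Preliminaries

### 2.1 Classical-quantum channels

A CQ channel maps each letter $b$ of a finite alphabet $\mathcal X$ to a state $\rho_b$ of fixed finite dimension. A word $x\in\mathcal X^n$ produces $\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. Let $P(b)$ project onto the support of $\rho_b$, and let $R(b)$ project onto the span of the supports of all $\rho_{b'}$ with $b'\ne b$. A subscript $i$ means that an operator acts on output $i$. Define
$$\varepsilon_b=\operatorname{Tr}[\rho_bR(b)].\tag{1}$$

The *pure-state channel* with overlap $F\in(0,1)$ has outputs
$$|\psi^F_b\rangle=\sqrt{\tfrac{1+F}2}\,|0\rangle+(-1)^b\sqrt{\tfrac{1-F}2}\,|1\rangle,\qquad b\in\{0,1\}.$$
Here $\varepsilon_0=\varepsilon_1=F^2$. The minimum-error (Helstrom) measurement turns this channel into a binary symmetric channel with crossover probability $\omega=\frac12(1-\sqrt{1-F^2})$. The binary entropy satisfies $h_2(\omega)>4\omega(1-\omega)=F^2$, which gives the comparison of rates in Section 1.2.

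### 2.2 Decoding trees and erasure belief propagation

A *decoding tree* is a Forney-style factor graph without cycles, with $N$ nodes of degree at most three. Each edge carries a variable with at most $q$ values. Throughout, $q$ is a constant. There are three kinds of nodes:

- one *root*, of degree one, whose edge takes values in $\mathcal X$;
- *channel nodes* $k$, also of degree one and with values in $\mathcal X$, each labelled by a position $i(k)\in\{1,\dots,n\}$;
- *constraint nodes*, each specifying the allowed values of its incident edges.

Different channel nodes may have the same label. A *configuration* is an assignment to the edges that satisfies all constraints. The tree is *valid* for position $r$ of a word $x$ if some configuration has the value $x_r$ at the root and $x_{i(k)}$ at every channel node $k$.

The main example is the depth-$h$ computation tree of a Tanner graph, with nodes of higher degree split as in [3]. It is valid for every codeword. If the degrees of the graph are at most $\Delta$, then $N=\Delta^{O(h)}$. The definition also allows nonlinear constraints, trellis states, and constraints that fix previously decoded symbols.

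Given $x$ and a set of erased positions, we say that $b\in\mathcal X$ *survives* if some configuration has the value $b$ at the root and agrees with $x$ at all channel nodes with unerased labels. On a computation tree, this says exactly that $h$ rounds of erasure BP have not excluded $b$ [22].

### 2.3 Tests

We count arbitrary one- and two-qubit gates. A *test* appends fresh ancillas, applies a unitary, measures a projector on the ancillas, reverses the unitary, and discards the ancillas. Its outcome is "accept" or "reject".

**Lemma 2.1** (Gao [23]). *Suppose that test $j$, applied directly to $\rho$, gives a prescribed outcome except with probability $\delta_j$. If the tests are applied one after another to a single copy of $\rho$, they all give their prescribed outcomes except with probability at most $4\sum_j\delta_j$.*

This is Gao's bound for projective measurements, applied to the system together with all the ancillas.

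## 3 Measuring a formula of noncommuting projectors

### 3.1 Witnesses

A *formula* $\Phi$ is a rooted tree of $\wedge$ and $\vee$ gates with $s$ leaves. We contract gates that have only one input. Leaf $j$ is labelled by a projector $P_j$ on a Hilbert space $\mathcal H$, where the constants $0$ and $\mathbb 1$ are allowed. We also write $\Phi(y)$ for the Boolean value of the formula on $y\in\{0,1\}^s$.

A *flow* assigns a vector $v_g\in\mathcal H$ to each node $g$, subject to two rules. At a $\wedge$ gate, every child carries the same vector as the gate. At a $\vee$ gate, the vectors of the children sum to that of the gate. A *dual flow* $(u_g)$ obeys these rules with $\wedge$ and $\vee$ exchanged.

At either kind of gate, $\langle u_g,v_g\rangle$ is the sum of the corresponding inner products over the children. Hence
$$\langle u_{\rm root},v_{\rm root}\rangle=\sum_{j=1}^s\langle u_j,v_j\rangle.\tag{2}$$

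A *positive witness* for $v$ is a flow with $v_{\rm root}=v$ and $v_j\in\operatorname{ran}P_j$ at every leaf. A *negative witness* for $u$ is a dual flow with $u_{\rm root}=u$ and $u_j\in\ker P_j$ at every leaf. In both cases we require all vectors to have norm at most one.

### 3.2 Quantum circuit

A *call* to $P_j$ is a controlled gate that flips an ancilla on the range of $P_j$.

**Proposition 3.1.** *For every formula and every $\eta\in(0,1)$ there is a test with $\operatorname{poly}(s,1/\eta)$ gates and calls and $O(\log(2s/\eta))$ ancilla qubits, such that for every unit vector $\psi$:*

1. *if $v$ has a positive witness, the test rejects $\psi$ with probability at most $\|\psi-v\|^2+\eta$;*
2. *if $u$ has a negative witness, the test accepts $\psi$ with probability at most $\|\psi-u\|^2+\eta$.*

*Proof.* Set $\gamma=(\eta/3)^2$, $a=\sqrt{s/\gamma}$, and $T=\lceil(1+a^2s)/\gamma\rceil$. Take a register with basis $|0\rangle,\dots,|s\rangle$. Let $\mathcal W\subseteq\mathbb C^{s+1}$ consist of the vectors
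$$a\,v_{\rm root}|0\rangle+\sum_jv_j|j\rangle$$
arising from scalar flows. The flow rules have scalar coefficients, so $\mathcal W\otimes\mathcal H$ consists of the analogous vectors for flows in $\mathcal H$. Let $\Pi$ project onto $\mathcal W\otimes\mathcal H$, and let
$$Q=|0\rangle\langle0|\otimes\mathbb 1+\sum_j|j\rangle\langle j|\otimes P_j .$$

Start the register in $|0\rangle$, and start a counter with $2T+1$ values at zero. Repeat the following $T$ times: increment the counter controlled on $\mathbb 1-\Pi$, and then increment it controlled on $\mathbb 1-Q$. Accept if the counter is zero, and reverse the unitary.

The projector $\Pi$ acts only on a register of dimension $s+1$. A circuit for it has $\operatorname{poly}(s)$ gates and is found by linear algebra. Each use of $Q$ takes $O(s)$ calls. This gives the stated resources.

With $K=Q\Pi Q$, the acceptance operator $E$ satisfies $0\le E\le\mathbb 1$ and
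$$\langle\psi,E\psi\rangle=\|K^T(|0\rangle\otimes\psi)\|^2 .$$

Given a positive witness, put $z=|0\rangle\otimes v+a^{-1}\sum_j|j\rangle\otimes v_j$. Both $\Pi$ and $Q$ fix $z$, and $\|z\|^2\le\|v\|^2+\gamma$. Thus $\langle z,K^T(|0\rangle\otimes v)\rangle=\|v\|^2$. By Cauchy–Schwarz,
$$\langle v,Ev\rangle\ge\frac{\|v\|^4}{\|v\|^2+\gamma}\ge\|v\|^2-\gamma.\tag{3}$$

Given a negative witness, put $z=|0\rangle\otimes u-a\sum_j|j\rangle\otimes u_j$. Then $\Pi z=0$ by (2), and $Qz=|0\rangle\otimes u$. Therefore $|0\rangle\otimes u=Bz$ for $B=Q(\mathbb 1-\Pi)$. Since $BB^\dagger=Q-K$,
$$\langle u,Eu\rangle\le\|K^TB\|^2\|z\|^2\le\max_{0\le t\le1}t^{2T}(1-t)\cdot(1+a^2s)\le\frac{1+a^2s}{T}\le\gamma.\tag{4}$$

By (3) and the triangle inequality, $\|(\mathbb 1-E)^{1/2}\psi\|\le\|\psi-v\|+\sqrt\gamma$. Squaring proves the first claim when $\|\psi-v\|\le1$, and otherwise the claim is trivial. The second claim follows from (4) in the same way. ∎

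### 3.3 Evaluation by commuting projectors

The circuit does not depend on the witnesses. We are therefore free to construct them from information that the receiver lacks.

**Theorem 3.2.** *Let $p$ be the probability that the test of Proposition 3.1 accepts a state $\rho$. Let $R_1,\dots,R_s$ be commuting projectors, and let $y\in\{0,1\}^s$ be the outcome of measuring them on $\rho$.*

1. *If $R_j\le P_j$ for all $j$, then $p\ge\Pr[\Phi(y)=1]-\eta$.*
2. *If $R_j\ge P_j$ for all $j$, then $p\le\Pr[\Phi(y)=1]+\eta$.*

*Proof.* By linearity it suffices to consider a pure state $\psi$. Write $\psi=\sum_y\psi_y$ for its orthogonal decomposition into joint eigenvectors of the $R_j$.

For each $y$ with $\Phi(y)=1$, select a set of true nodes as follows. Select the root, all children of each selected $\wedge$ gate, and one true child of each selected $\vee$ gate. Let $v_g$ be the sum of $\psi_y$ over those $y$ that select $g$.

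This is a flow, and its vectors have norm at most one by orthogonality. At a leaf, $v_j\in\operatorname{ran}R_j\subseteq\operatorname{ran}P_j$. Moreover $\|\psi-v_{\rm root}\|^2=\Pr[\Phi(y)=0]$. Proposition 3.1 gives the first claim.

For the second, take the $y$ with $\Phi(y)=0$. Select the root, all children of each selected $\vee$ gate, and one false child of each selected $\wedge$ gate. The same sums now form a dual flow with $u_j\in\ker R_j\subseteq\ker P_j$ and $\|\psi-u_{\rm root}\|^2=\Pr[\Phi(y)=1]$. ∎

## 4 Belief propagation on graphs with cycles

### 4.1 From a decoding tree to a formula

Writing out the messages from the leaves to the root can give an exponentially large formula if the tree is unbalanced. We avoid this by cutting the tree near its middle.

Fix $b\in\mathcal X$. A *piece* is a connected set of nodes, together with values for all edges leaving it. We define a formula for each piece recursively.

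- For a single constraint node it is $\mathbb 1$ if the values are allowed, and $0$ otherwise.
- For the root it is $\mathbb 1$ if the value is $b$, and $0$ otherwise.
- For a channel node $k$ with value $c$ it is $P_{i(k)}(c)$.
- For a larger piece, cut an internal edge that divides it as evenly as possible. The formula is $\bigvee_c(\Phi'_c\wedge\Phi''_c)$, where $c$ runs over the values of that edge and $\Phi'_c,\Phi''_c$ are the formulas of the two resulting pieces.

Let $\Phi_b$ be the formula of the whole tree.

**Lemma 4.1.** *The formula $\Phi_b$ has at most $qN^{1+2\log_2q}$ leaves. If truth values are assigned to the symbols $P_i(c)$, then $\Phi_b$ is true exactly when some configuration with root value $b$ uses only true symbols at its channel nodes.*

*Proof.* The second statement follows by induction on pieces, since the two sides of a cut share only the cut edge.

A piece with $m\ge2$ nodes has a node whose removal leaves components of size at most $m/2$. The largest of these has size at least $(m-1)/3$. Cutting the edge that leads to it leaves two parts of size at most $(2m+1)/3$. Thus $m-1$ shrinks by a factor of at least $3/2$ at each level, and there are at most $1+2\log_2N$ levels. Each level multiplies the number of occurrences of a node by at most $q$. ∎

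The *BPSM test for $b$* is the test of Proposition 3.1 for $\Phi_b$. It has $\operatorname{poly}(N,1/\eta)$ gates and $O(\log(N/\eta))$ ancillas. It acts on the received systems only through controlled operations on one output at a time.

### 4.2 Decoding a single symbol

**Theorem 4.2.** *Let $x$ be sent through a CQ channel, and take a decoding tree that is valid for position $r$ of $x$. The BPSM test for $x_r$ accepts with probability at least $1-\eta$. The test for $b\ne x_r$ accepts with probability at most*
$$\Pr[b\text{ survives}]+\eta,$$
*where each position $i$ is erased independently with probability $\varepsilon_{x_i}$. For the pure-state channel this erasure probability is $F^2$.*

*Proof.* We apply Theorem 3.2 twice, leaving the constant leaves unchanged.

For the first claim, keep the leaves $P_i(x_i)$ and replace $P_i(c)$ by $0$ when $c\ne x_i$. The retained projectors commute, and all are true with probability one. Since the tree is valid, Lemma 4.1 shows that $\Phi_{x_r}$ is true.

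For the second claim, replace $P_i(x_i)$ by $\mathbb 1$, and replace $P_i(c)$ by $R_i(x_i)\ge P_i(c)$ when $c\ne x_i$. Any two of the new nonconstant projectors either coincide or act on different outputs, so they commute. Call $i$ erased if the outcome of $R_i(x_i)$ is true. By (1), these events are independent and have probabilities $\varepsilon_{x_i}$. By Lemma 4.1, $\Phi_b$ is true exactly when $b$ survives. ∎

For a binary code we run the test for $b=1$ and output $1$ if it accepts. The error probability is then at most $\eta$ plus the failure probability of erasure BP. No assumption on girth, linearity, or channel symmetry is involved. The theorem says nothing when the outputs have full rank, since then $\varepsilon_b=1$. We return to that case in Section 6.

The value $F^2$ is optimal. For the repetition code of length $n$, erasure decoding fails with probability $\varepsilon^n$, whereas every measurement errs with probability at least $\frac12(1-\sqrt{1-F^{2n}})\ge F^{2n}/4$. So the theorem fails for every $\varepsilon<F^2$, even if a constant factor is allowed.

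### 4.3 Decoding the complete codeword

We decode the positions in order. At position $r$ we run the test for every letter and output the unique letter accepted, declaring failure if there is no such letter. The tree for position $r$ may depend on the earlier estimates, as in windowed or successive cancellation decoding.

**Theorem 4.3.** *Suppose that all trees have at most $N$ nodes and are valid whenever the earlier estimates are correct. For every $\eta\in(0,1)$, the decoder can be run with $\operatorname{poly}(n,N,1/\eta)$ gates and $O(\log(nN/\eta))$ ancillas so that its block error probability on each codeword $x$ is at most*
$$4\sum_{r=1}^n\sum_{b\ne x_r}\Pr[b\text{ survives in the tree for position }r]+\eta .$$
*Here the trees are those obtained from the correct earlier symbols.*

*Proof.* As long as all outcomes are correct, the decoder performs a fixed sequence of $n|\mathcal X|$ tests. Run each with accuracy $\eta/(4n|\mathcal X|)$, and combine Theorem 4.2 with Lemma 2.1. Discarded ancillas can be reset and reused. ∎

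**Corollary 4.4.** *Consider binary linear codes with Tanner graphs of bounded degree and arbitrary cycles. Suppose that at erasure probability $\varepsilon$, the expected number of bits left unresolved by $O(\log n)$ rounds of BP tends to zero. Then on every pure-state channel with $F^2\le\varepsilon$, these codes can be decoded in polynomial time with vanishing block error probability.*

*Proof.* The computation trees have polynomial size, and survival is monotone in the erased set. Apply Theorem 4.3 with $\eta=1/n$. ∎

This has a consequence for optimization. Given a decoder for $\ker H$ with block error $\delta$, Regev's reduction satisfies an expected fraction at least $\frac12(1+F)-2\sqrt\delta$ of the equations $H^{\mathsf T}z=t$, for uniformly random $t$; see [11] and [9, Theorem 3.3]. For the codes of Corollary 4.4 this fraction tends to $\frac12(1+\sqrt\varepsilon)$. Unambiguous discrimination followed by the same erasure decoder gives $\frac12(1+\varepsilon)$.

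## 5 Comparison with BPQM

In this section the channel is the pure-state channel. We call a decoding tree *linear* if its edge alphabets are vector spaces over $\mathbb F_2$ and its constraints are affine. Let $\mathcal C_b$ be the set of words that appear at the channel nodes in configurations with root value $b$. When both are nonempty, $\mathcal C_0$ and $\mathcal C_1$ are cosets of a single linear code.

A *pure product cloning* is a choice of overlaps $F_k\in(0,1]$ for the channel nodes such that
$$\prod_{k:\,i(k)=i}F_k\ge F\qquad\text{for every }i.$$
It is realized on output $i$ by the isometry
$$|\psi_c^F\rangle\mapsto\Big(\bigotimes_{k:\,i(k)=i}|\psi_c^{F_k}\rangle\Big)\otimes|\psi_c^{F'_i}\rangle,\qquad F'_i=F\Big/\prod_{k:\,i(k)=i}F_k,\tag{5}$$
whose last factor is left unused. The equality-node cloner of [3] is the case of equal overlaps. Taking $F_k=1$ ignores a node. The optimal-fidelity cloner, also tried in [3], produces entangled clones and is not covered here.

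For a word $c$ on the channel nodes, write $\Psi'_c=\bigotimes_k\psi^{F_k}_{c_k}$. Let $P_{\rm cl}$ be the Helstrom error for the uniform mixtures of these states over $\mathcal C_0$ and $\mathcal C_1$, with equal priors. We set $P_{\rm cl}=0$ if either set is empty. For trees of check and equality nodes, this is the error of BPQM on the clones [3].

### 5.1 BPSM matches every pure product cloning

**Theorem 5.1.** *Take a linear decoding tree that is valid for position $r$ of $x$. For every pure product cloning, the BPSM test for $b\ne x_r$ accepts with probability at most $4P_{\rm cl}+\eta$. Hence, if the tree is valid for all codewords and $x_r$ is uniform, the test for $b=1$ estimates $x_r$ with error probability at most $2P_{\rm cl}+\eta$.*

The circuit does not depend on the cloning, so it meets this bound for the best choice automatically. For a code with a tree Tanner graph we can take $F_k=F$, and then $P_{\rm cl}$ is the optimal bit error probability.

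We first compare the Helstrom measurement with a projection.

**Lemma 5.2.** *Let $\Lambda$ project onto the span of $\{\Psi'_c:c\in\mathcal C_b\}$. Then $\|\Lambda\Psi'_c\|^2\le4P_{\rm cl}$ for every $c\in\mathcal C_{1-b}$.*

*Proof.* The claim is trivial if $\mathcal C_b$ is empty. Otherwise apply the Pauli operator $Z^c$, so that we may assume $c=0$, that $\mathcal C_{1-b}=\mathcal D$ is linear, and that $\mathcal C_b=e+\mathcal D$.

Split $\Psi'_0=\sum_\sigma\sqrt{p_\sigma}\,\phi_\sigma$, where $\phi_\sigma$ is a unit vector supported on the computational basis states in the coset $\sigma$ of $\mathcal D^\perp$. Terms with $p_\sigma=0$ are omitted. The group $\{Z^d:d\in\mathcal D\}$ acts on different cosets by different characters. The two mixtures are therefore $\sum_\sigma p_\sigma|\phi_\sigma\rangle\langle\phi_\sigma|$ and its conjugate by $Z^e$, and $\Lambda$ projects onto the span of the vectors $Z^e\phi_\sigma$.

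Put $f_\sigma=\langle\phi_\sigma,Z^e\phi_\sigma\rangle$. Different cosets are orthogonal, so
$$\|\Lambda\Psi'_0\|^2=\sum_\sigma p_\sigma f_\sigma^2,\qquad P_{\rm cl}=\sum_\sigma p_\sigma\frac{1-\sqrt{1-f_\sigma^2}}2\ge\frac14\sum_\sigma p_\sigma f_\sigma^2 .\qquad∎$$

*Proof of Theorem 5.1.* Let $U$ be the product of the isometries (5). On its output space consider the formula $\Phi_b$, with each leaf $P_{i(k)}(c)$ arising from node $k$ replaced by the projector $P'_k(c)$ onto $\psi_c^{F_k}$ on clone $k$. For a node $g$ of this formula, let $V_g$ be the subspace obtained by reading $\wedge$ as intersection and $\vee$ as span.

The two inputs of any $\wedge$ gate involve disjoint sets of clones. Their projectors therefore commute, and their intersection is a tensor product. By induction on pieces, the projector onto $V_{\rm root}$ is $\Lambda\otimes\mathbb 1$, where the identity acts on the unused factors.

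We claim that every $u\perp V_g$ with $\|u\|\le1$ has a negative witness for the subformula at $g$. At a leaf this is the definition. At a $\vee$ gate, $u$ is orthogonal to the subspace of every child, and we pass it to all of them. At a $\wedge$ gate whose children have commuting projectors $\Lambda_1,\Lambda_2$, write
$$u=(\mathbb 1-\Lambda_1)u+\Lambda_1u .$$
The first term lies in $\ker\Lambda_1$. The second lies in $\ker\Lambda_2$, because $\Lambda_2\Lambda_1u=0$. Neither is longer than $u$, so the claim follows by induction.

Let $\Psi_x$ be the received state, and apply the claim to $u'=(\mathbb 1-\Lambda\otimes\mathbb 1)U\Psi_x$. By (5), $U$ maps $\operatorname{ran}P_{i(k)}(c)$ into $\operatorname{ran}P'_k(c)$. Hence $U^\dagger$ maps $\ker P'_k(c)$ into $\ker P_{i(k)}(c)$. Applying $U^\dagger$ to every vector of the witness gives a negative witness for $u=U^\dagger u'$ in the original formula.

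Since the tree is valid, $U\Psi_x$ is the product of the unused factors and some $\Psi'_c$ with $c\in\mathcal C_{1-b}$. Lemma 5.2 gives $\|\Psi_x-u\|^2\le4P_{\rm cl}$, and Proposition 3.1 proves the first statement. The second follows by averaging with the first claim of Theorem 4.2. ∎

### 5.2 A tree on which cloning fails

No bound holds in the other direction. Consider the Hamming code of length $n=2^m-1$, with positions indexed by the nonzero vectors of $\mathbb F_2^m$. Each $a$ with $a\cdot r=1$ gives a check
$$x_r=\sum_{i\ne r:\ a\cdot i=1}x_i .$$
Take the one-round tree that uses all $2^{m-1}$ of these checks and omits output $r$ itself. It has $O(n^2)$ nodes. Let $F^2=(\ln n)/(2n)$.

Erasure BP fails exactly when $r$ is a sum of other erased positions. At most $n^{j-1}/j!$ sets of size $j$ have sum $r$. The failure probability is therefore at most $e^{nF^2}/n=n^{-1/2}$, and BPSM has error at most $n^{-1/2}+\eta$.

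Now take any pure product cloning. The two states supplied by a single check have trace distance $\prod_k\sqrt{1-F_k^2}$, where the product runs over its $(n-1)/2$ channel nodes. Since every $F_k\ge F$, this is $o(1)$.

Moreover, any two checks share $(n-3)/4$ positions, and at each of these one of the two clones has $F_k^2\ge F$. So all checks but at most one have at least $(n-3)/8$ such clones, and hence trace distance $e^{-\Omega(\sqrt n)}$. Trace distance is subadditive over the checks. Thus $P_{\rm cl}\to1/2$, uniformly over the cloning. This comparison concerns the given tree; the Hamming code can also be decoded through its trellis [4].

## 6 Arbitrary LDPC codes and mixed states

Theorem 3.2 allows leaves that are general hypothesis tests. We use this to treat mixed states, and to obtain a guarantee that depends only on the check weight and the distance.

For a binary-input CQ channel define
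$$\xi=\inf_{0<t<1}\ \max_{b\in\{0,1\}}\ \inf_M\ \sum_y\operatorname{Tr}[M_y\rho_b]^t\operatorname{Tr}[M_y\rho_{1-b}]^{1-t},\tag{6}$$
where $M$ ranges over projective measurements on one output. The measurement may depend on $b$, which is not possible for a receiver that measures first.

Taking $t=1/2$ gives $\xi\le\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ by [24]. For the pure-state channel, measuring the projector onto $\psi_b^F$ and letting $t\to0$ gives the better bound $\xi\le F^2$. Since $\xi$ is an infimum of continuous functions of the channel, this improvement persists for mixed states sufficiently close to the pure ones.

**Theorem 6.1.** *Fix a binary-input CQ channel, an integer $w\ge2$, and $\lambda$ with $(w-1)\xi<\lambda<1$. Let $\mathcal C$ be any binary linear code of length $n$ and distance $d$, given by parity checks of weight at most $w$. For every $1\le\ell\le d$, each bit can be estimated by a test with $2^{O(\ell)}$ gates and error probability at most $2\lambda^\ell$ on every codeword. Decoding all bits in sequence has block error probability at most $8n\lambda^\ell$.*

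*In particular, if $d\ge2\log n/\log(1/\lambda)$, then $\mathcal C$ can be decoded in polynomial time with block error probability at most $8/n$.*

*Proof.* Choose $t$ and measurements $M^0,M^1$ such that the sum in (6) is at most $\lambda/(w-1)$ for both values of $b$. Put $p_b(y)=\operatorname{Tr}[M^b_y\rho_b]$ and $p'_b(y)=\operatorname{Tr}[M^b_y\rho_{1-b}]$.

For a set $S$ of $\ell$ positions and a claimed word $a\in\{0,1\}^S$, let $T(S,a)$ be the projector onto those outcomes of $\bigotimes_{i\in S}M^{a_i}$ for which
$$\prod_{i\in S}p_{a_i}(y_i)>\prod_{i\in S}p'_{a_i}(y_i).$$
Write $\bar x$ for the bitwise complement of the transmitted codeword $x$, and set $\delta=(\lambda/(w-1))^\ell$. The inequality $\min(p,p')\le p^t(p')^{1-t}$ shows that $T(S,x_S)$ is false with probability at most $\delta$, and that $T(S,\bar x_S)$ is true with probability at most $\delta$.

We define formulas $\Phi(S,a)$ for $1\le|S|\le\ell$. If $|S|=\ell$, the formula is the leaf $T(S,a)$. Otherwise $|S|<d$, so $S$ is not the support of a codeword. Let $A$ be the support of the first check that meets $S$ in an odd number of positions, and set
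$$\Phi(S,a)=\bigvee_z\ \bigwedge_{i\in A\setminus S}\Phi\big(S\cup\{i\},(a,z_i)\big).\tag{7}$$
Here $z$ runs over the assignments to $A\setminus S$ that, together with $a$, satisfy the check. An empty conjunction is $\mathbb 1$ and an empty disjunction is $0$.

To estimate $x_r$, we apply the test of Proposition 3.1 to $\Phi(\{r\},1)$ with $\eta=\lambda^\ell$. The formula has at most $(w2^w)^\ell$ leaves, each acting on $\ell$ outputs, so the test has $2^{O(\ell)}$ gates. The check $A$ depends only on $S$, and $|A\setminus S|\le w-1$. Therefore at most $(w-1)^{\ell-1}$ different sets $S$ occur at the leaves.

Suppose that $x_r=1$. Keep the leaves $T(S,x_S)$ and replace all other leaves $T(S,a)$ by $0$. The retained projectors commute, being functions of the single measurement $\bigotimes_iM^{x_i}$. They are all true except with probability at most $(w-1)^{\ell-1}\delta\le\lambda^\ell$. In that event the formula is true, since we can always choose $z=x_{A\setminus S}$ in (7).

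Suppose that $x_r=0$. Keep the leaves $T(S,\bar x_S)$ and replace all other leaves $T(S,a)$ by $\mathbb 1$. The retained projectors are now functions of $\bigotimes_iM^{\bar x_i}$. They are all false except with probability at most $\lambda^\ell$.

In that event every $\Phi(S,\bar x_S)$ that occurs is false, by downward induction on $|S|$. Indeed, any assignment satisfying the check differs from $x$ in an even number of positions of $A$, while $\bar x_S$ already differs in an odd number. Thus every $z$ in (7) has $z_i=\bar x_i$ for some $i\in A\setminus S$, and its conjunction contains a false term.

In both cases Theorem 3.2 bounds the error by $\lambda^\ell+\eta=2\lambda^\ell$. Lemma 2.1 gives the block error bound. For the last statement take $\ell=\lceil2\log n/\log(1/\lambda)\rceil$. ∎

For illustration, consider codes of rate $1-O(1/w)$ with $w$ large, and a pure-state channel with $F^2=1/(2w)$. Theorem 6.1 decodes all such codes of sufficient distance, whatever their cycles. Measuring each qubit leaves a capacity of only $1-\Theta((\log w)/w)$ with the Helstrom measurement, and $1-\Theta(w^{-1/2})$ with unambiguous discrimination. Both are below the rate.

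For pure states, the threshold in the bit error statement cannot be raised, even by an inefficient decoder.

**Proposition 6.2.** *Let $(w-1)F^2>1$. There are $c>0$ and binary linear codes with checks of weight $w$ and arbitrarily large distance for which the optimal bit error probability on the pure-state channel, averaged over the positions, is at least $c$.*

The proof uses only standard tools, and we defer it to Appendix A.

## 7 Future directions

Corollary 4.4 allows only logarithmically many rounds, and it would be useful to know which other erasure decoders can be transferred. Some restriction should be expected. Transferring Gaussian elimination would decode random linear codes up to rate $1-F^2$, which through Regev's reduction would improve on Prange's algorithm [10].

For mixed states, the coefficient (6) uses measurements on single outputs because the analysis needs the leaves to commute. We do not know whether it can be replaced by $\operatorname{Tr}[\sqrt{\rho_0}\sqrt{\rho_1}]$.

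Finally, quantum LDPC codes have many short cycles, which makes them a natural target. Their classical constituent codes also have codewords of low weight, so Theorem 6.1 does not apply. A formula that decodes a logical parity without decoding individual bits would remove this obstacle.

## A Proof of Proposition 6.2

Let $\mathcal C$ be the cycle code of a $w$-regular graph with $n$ edges, and let $k$ be its dimension. Its checks are the vertices, and its distance is the girth, which can be arbitrarily large [25]. Let $X$ be a uniform codeword and $B$ the channel output. Entropies are in bits.

We first express $H(X|B)$ classically, as an instance of duality [21]. Give the vertices independent uniform bits $S_u$, and the edges independent bits $Z_e$ with $\mathbb E(-1)^{Z_e}=F$. For $e=uv$ put $Y_e=S_u+S_v+Z_e$. Thus $Y$ is $Z$ plus a uniform element of $\mathcal C^\perp$.

As in Lemma 5.2, the eigenvalues of the average output state are the probabilities that $Z$ lies in the various cosets of $\mathcal C^\perp$. Its entropy is therefore $H(Y)-(n-k)$. Since the outputs are pure,
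$$H(X|B)=n-H(Y).\tag{8}$$

Choose $\kappa_0<1$ with $\beta=\kappa_0(w-1)F^2>1$. Set
$$D=1+\frac\beta{\beta-1},\qquad\alpha=\frac{(1-\kappa_0)F^2}{4D^2},$$
choose $h\ge1$ with $\beta^{-h}\le\alpha$, and assume that the girth exceeds $2h+1$.

Independently of everything else, mark each vertex with probability $\alpha$ and give each edge a uniform time in $[0,1]$. Revealing the times, the marks, and $S$ on the marked vertices lowers $H(Y)$ by at most $\alpha n$, since there are at most $n$ vertices. We bound the remaining entropy by the chain rule, taking the edges in order of time.

Fix $e=uv$ and condition on its time $\kappa\ge\kappa_0$. We use the linear estimator from broadcasting on trees [26]. Consider the paths of length $h$ from $u$ that use only earlier edges and end at a marked vertex $u'$. Let $G_u$ be the sum, over these paths, of $(-1)^{S_{u'}+\sum_fY_f}$, where $f$ runs along the path. Then $(-1)^{S_u}G_u$ is the corresponding sum of $(-1)^{\sum_fZ_f}$, and its mean is
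$$\mu=\alpha\,(\kappa(w-1)F)^h .$$

There are at most $(w-1)^{2h-j}$ ordered pairs of candidate paths that share exactly $j<h$ edges. Each contributes $\alpha^2\kappa^{2h-j}F^{2h-2j}$ to the second moment. Equal paths contribute $\alpha(\kappa(w-1))^h$ in total. Hence
$$\frac{\mathbb EG_u^2}{\mu^2}\le\sum_{j<h}\beta^{-j}+\frac{\beta^{-h}}\alpha\le D .$$

Define $G_v$ in the same way. By the girth assumption the two trees are disjoint, so
$$\mathbb E[G_uG_v(-1)^{Y_e}]=F\mu^2,\qquad\mathbb E[G_u^2G_v^2]\le D^2\mu^4 .$$
The product $G_uG_v$ is a function of the data revealed before $Y_e$. By Cauchy–Schwarz, the conditional mean of $(-1)^{Y_e}$ given these data has mean square at least $F^2/D^2$. Since $h_2(\frac{1+\tau}2)\le1-\tau^2/2$, the conditional entropy of $Y_e$ is at most $1-F^2/(2D^2)$.

Each edge has time at least $\kappa_0$ with probability $1-\kappa_0$. Summing over the edges gives $H(Y)\le n-2\alpha n+\alpha n$, and so $H(X|B)\ge\alpha n$ by (8).

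Let $\bar P$ be the average of the optimal bit error probabilities. Subadditivity of conditional entropy, Fano's inequality, and concavity give $H(X|B)\le n\,h_2(\bar P)$. Thus $h_2(\bar P)\ge\alpha$, and $\alpha$ depends only on $w$ and $F$. ∎
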